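# Amalgamation of maximal monotone operators via representative functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monotone operator $M$ on a reflexive Banach space $X$ can be written in many ways as $A^*TA$, where $T$ is maximal monotone on a reflexive space $X\times E$ and $A$ is the canonical embedding. We ask for which $M$ any two such descriptions, both satisfying the generalized interior-point condition, come from a single maximal monotone operator. Suppose that the affine hull of the domain of the Fitzpatrick function of $M$ is closed and complemented, as it always is in finite dimensions. We prove that $M$ has this property if and only if it has a unique representative function and the closed cone over the epigraph of that function has the Riesz interpolation property. In $\mathbb R^n$ these operators are exactly the normal cones of products of a simplex, an orthant and a linear space, up to affine isometries of the duality product. For the normal cone of the positive cone of a reflexive Banach lattice, the same problem characterizes the closedness condition of Boţ, Csetnek and Wanka.

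**Key Words.** maximal monotone operator, representative function, Fitzpatrick function, amalgamation, Riesz interpolation property

**AMS subject classification.** 47H05, 46N10, 46A40

## 1 Introduction

Conditions for the maximal monotonicity of the operator $S+A^*TA$ in reflexive Banach spaces go back to the sum theorem of Rockafellar ([20]). Generalized interior-point conditions were given by Pennanen ([15]) and by Penot and Zălinescu ([17]). Boţ, Csetnek and Wanka ([7]) found a weaker condition of closedness type, stated in terms of representative functions. It treats $S+A^*TA$ as the restriction of $S\times T$ to the graph of $A$.

In this paper we fix the resulting operator and compare the different ways of obtaining it. Suppose that $M$ is the restriction to $X$ of an operator $T_1$ on $X\times E_1$, and also of an operator $T_2$ on $X\times E_2$. Is there a maximal monotone operator on $X\times E_1\times E_2$ whose restrictions are $T_1$ and $T_2$? With terms borrowed from model theory, we call such an operator an *amalgam*. We call $M$ an *amalgamation base* if an amalgam exists whenever both restrictions satisfy the interior-point condition.

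Extension theorems for monotone operators (see [6]) do not answer this question, because each $T_i$ prescribes only two of the three components of the values of the amalgam. Two monotone matrices with a common corner always have an amalgam, by the completion theorem for positive semidefinite matrices ([12]; see [14] for a related theorem on contractions). Two subdifferentials also have one under the interior-point condition (Section 4.4). To our knowledge, the general nonlinear problem has not been considered. It behaves differently: even the identity on $\mathbb R$ is not an amalgamation base.

Our main result (Theorem 1) applies when the domain of the Fitzpatrick function of $M$ has a closed and complemented affine hull. It shows that there are exactly two obstructions. The first is the existence of more than one representative function. The second is the failure of Riesz interpolation for the cone over the epigraph of the Fitzpatrick function. Either one yields a counterexample with $E_1=E_2=\mathbb R^5$. In finite dimensions we obtain an explicit list of all amalgamation bases (Theorem 2).

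The closest earlier work concerns the first obstruction. Normal cones and subdifferentials of sublinear functions have a unique representative function ([5], [8], [16]), and operators with this property are studied systematically by Armeniakos and Daniilidis ([3]). Amalgamation makes a finer distinction: the normal cone of a triangle is an amalgamation base, while that of a square is not.

The proof uses the classical null cone model of conformal geometry. The eight-term expression in Section 3 is a form of the inequality of Clauser, Horne, Shimony and Holt ([9]), and Step 4 of Lemma 5 is a symmetric version of a theorem of Fine ([10]). The idea of recognizing a simplex by testing it against a square is due to Namioka and Phelps ([13]; see also [4]). The new point is that such tests can be carried out by maximal monotone operators, although each test configuration must itself satisfy the monotonicity inequalities.

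Section 2 contains the preliminaries and Section 3 the main result. Section 4 treats the finite-dimensional case, the closedness condition of [7], some examples and the subdifferential case. We end with open questions.

## 2 Preliminaries

### 2.1 Convex cones

A convex cone $K$ in a real vector space defines a preorder, with $u\preceq w$ when $w-u\in K$. The cone has the *(Riesz) interpolation property* if, whenever $u_i\preceq w_j$ for $i,j\in\{1,2\}$, there exists $v$ with $u_i\preceq v\preceq w_j$ for all $i,j$. We use three classical results.

**Proposition 1.**

(a) (Hahn–Banach–Kantorovich, see [1]) *A sublinear mapping from a vector space into a Dedekind complete vector lattice has a linear minorant.*

(b) (Yudin, see [2]) *If the positive cone of a finite-dimensional vector lattice is closed, then it is generated by a basis.*

(c) ([18]) *Let $H$ be a multifunction between Banach spaces, with nonempty values, whose graph is a closed convex cone. There exists $\gamma>0$ such that every $H(e)$ contains an element of norm at most $\gamma\|e\|$.*

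### 2.2 Monotone operators

Throughout, $X$ is a non-trivial reflexive Banach space, $Z=X\times X^*$, and $M:X\rightrightarrows X^*$ is a maximal monotone operator with graph $G(M)$. For $z=(x,x^*)$ and $z'=(y,y^*)$ we put
$$c(z)=\langle x^*,x\rangle,\qquad z\cdot z'=\langle x^*,y\rangle+\langle y^*,x\rangle .$$
Thus $c(z-z')=c(z)+c(z')-z\cdot z'$. For $f:Z\to\overline{\mathbb R}$ let $f^{*\top}(z)=\sup_{z'}\{z\cdot z'-f(z')\}$. The same notation is used for other reflexive spaces.

A *representative function* of $M$ is a lower semicontinuous convex function $f\ge c$ that equals $c$ exactly on $G(M)$. The *Fitzpatrick function* is
$$\varphi_M(z)=\sup\{z\cdot z'-c(z'):z'\in G(M)\}.$$
We denote by $\psi_M$ the closed convex hull of $c+\delta_{G(M)}$, where $\delta_C$ is the indicator function of a set $C$.

**Proposition 2.** ([11], [17]) *One has $\psi_M=\varphi_M^{*\top}\ge\varphi_M\ge c$. A lower semicontinuous convex function $f$ is a representative function of $M$ if and only if $\varphi_M\le f\le\psi_M$. In this case $f^{*\top}$ is also a representative function of $M$.*

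For the normal cone operator $N_C$ of a nonempty closed convex set $C$, with support function $\sigma_C$, one has (see [5])
$$\varphi_{N_C}(x,x^*)=\psi_{N_C}(x,x^*)=\delta_C(x)+\sigma_C(x^*).$$
This holds in every reflexive space. The value of $\varphi_{N_C}$ for $x\in C$ follows from the definition. For $x\notin C$, maximality gives $y^*\in N_C(y)$ with $\langle y^*,x-y\rangle>0$, and $y^*$ can be scaled. Conjugation then gives $\psi_{N_C}$.

### 2.3 The cone of the Fitzpatrick function

On $V=Z\times\mathbb R\times\mathbb R$ consider the symmetric bilinear form and the quadratic form
$$[(z,r,t),(z',r',t')]=rt'+r't-z\cdot z',\qquad Q(z,r,t)=rt-c(z),$$
so that $[v,v]=2Q(v)$. By reflexivity, the bilinear form identifies $V$ with its dual. Orthogonality in $V$ always refers to this form.

Put $\omega=(0,1,0)$, so that $t(v):=[v,\omega]$ is the last component of $v$. For $z\in Z$ put $\hat z=(z,c(z),1)$. Then $[\hat z,\hat z']=c(z-z')$. Define
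$$K=\{v\in V:t(v)\ge0,\ [v,\hat z]\ge0\ \ \forall z\in G(M)\},\qquad K^+=\{v\in V:[v,k]\ge0\ \ \forall k\in K\}.$$
A closed convex cone in $\{t\ge0\}$ that meets $\{t=1\}$ is the closure of the cone generated by its section at $t=1$. The section of $K$ is $\operatorname{epi}(\varphi_M)$, and hence that of $K^+$ is $\operatorname{epi}(\psi_M)$. By Proposition 2, we have $Q\ge0$ on $K$ and $K^+\subseteq K$. Moreover, *$M$ has a unique representative function if and only if $K=K^+$.*

We shall use the following hypothesis, which always holds when $X$ is finite-dimensional:

$(C)$ $\quad\operatorname{aff}(\operatorname{dom}(\varphi_M))$ is a translate of a closed complemented subspace of $Z$.

**Lemma 1.** *Assume $(C)$ and $K=K^+$. There is a decomposition $V=L\oplus V_0\oplus L'$ into closed subspaces such that, with $K_0=K\cap V_0$:*

(a) *$K-K=L\oplus V_0=L^\perp$, $K=L+K_0$, $\omega\in V_0$, $K_0\cap(-K_0)=\{0\}$ and $K_0-K_0=V_0$;*

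(b) *the bilinear form identifies $V_0$ with its dual space and $K_0$ with its dual cone;*

(c) *if $u_n\preceq v_n\preceq w_n$ in $V_0$ and the sequences $(u_n)$, $(w_n)$ are bounded, then $(v_n)$ is bounded;*

(d) *$K$ has the interpolation property if and only if $K_0$ has it, and then $V_0$ is a Dedekind complete vector lattice.*

**Proof.** Write $\operatorname{aff}(\operatorname{dom}(\varphi_M))=z_0+Z_0$ and $Z=Z_0\oplus Z_1$, with closed subspaces. The space $W=K-K$ is spanned by the section of $K$ at $t=1$, so $W=\{(z,r,t):z-tz_0\in Z_0\}$. It is closed and has the complement $L'=Z_1\times\{0\}\times\{0\}$. Consequently $V=W^\perp\oplus (L')^\perp$. Put $L=W^\perp$ and $V_0=W\cap(L')^\perp$. Since $K=K^+$, we have $L=K\cap(-K)\subseteq W$, and (a) follows.

A continuous linear functional on $V_0$, extended by zero on $L\oplus L'$, is represented by a unique element of $L^\perp\cap(L')^\perp=V_0$. An element of $V_0$ is nonnegative on $K_0$ exactly when it belongs to $K^+=K$. This proves (b).

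In (c), the sequence $[v_n,k]$ is bounded for every $k\in K_0$, hence for every $k\in V_0$. The uniform boundedness principle applies.

The four elements in the interpolation property can be translated into $W$, where the preorder depends only on the components in $V_0$. This gives the equivalence in (d). By induction, interpolation in $V_0$ extends to two nonempty finite sets. Order intervals are weakly compact by (c), so it extends to arbitrary nonempty sets. Interpolating between a set bounded below and the set of its lower bounds produces its infimum. Since $K_0-K_0=V_0$, every finite set is bounded below, and (d) follows. $\square$

## 3 Amalgamation bases

Let $E$ be a reflexive Banach space and let $A:X\to X\times E$, $Ax=(x,0)$. We write a point of $(X\times E)\times(X\times E)^*$ as $a=(z_a,e_a,e_a^*)\in Z\times E\times E^*$, and put $\operatorname{pr}_E(a)=e_a$.

**Definition 1.** A *dilation* of $M$ is a maximal monotone operator $T$ on such a space $X\times E$ with $A^*TA=M$. It is *regular* if
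$$E_T:=\bigcup_{\lambda>0}\lambda\operatorname{pr}_E(\operatorname{dom}(\varphi_T))\ \text{ is a closed linear subspace of }E.$$

This is the generalized interior-point condition of [17], denoted $(CQ_A^{PZ})$ in [7].

**Definition 2.** Let $T_i$ be a dilation of $M$ on $X\times E_i$, and let $B_i:X\times E_i\to X\times E_1\times E_2$ be the canonical embedding, $i=1,2$. An *amalgam* of $T_1$ and $T_2$ is a maximal monotone operator $T$ on $X\times E_1\times E_2$ with $B_i^*TB_i=T_i$, $i=1,2$. The operator $M$ is an *amalgamation base* if any two regular dilations of $M$ have an amalgam.

**Remark 1.** Every formula $M=S+D^*RD$, with $S,R$ maximal monotone and $D:X\to E$ linear and continuous, defines the dilation
$$T(x,e)=\{(x^*+D^*e^*,e^*):x^*\in S(x),\ e^*\in R(Dx+e)\}.$$
Thus Definition 1 covers the setting of [7].

**Theorem 1.** *If $(C)$ is fulfilled, the following statements are equivalent:*

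(a) *$M$ is an amalgamation base;*

(b) *any two regular dilations of $M$ on $X\times\mathbb R^5$ have an amalgam;*

(c) *$M$ has a unique representative function and $K$ has the interpolation property.*

The proof needs four lemmas. For $a\in Z\times E\times E^*$ put $\hat a=(z_a,c(a),1)\in V$, where $c(a)=c(z_a)+\langle e_a^*,e_a\rangle$. Then
$$c(a-b)=[\hat a,\hat b]-\langle e_a^*,e_b\rangle-\langle e_b^*,e_a\rangle. \tag{1}$$
The definition of $\varphi_T$ also gives
$$[(z,r,1),\hat z']\ge\langle w^*,e\rangle\quad\text{if }\varphi_T(z,e,e^*)\le r\text{ and }(z',0,w^*)\in G(T). \tag{2}$$

**Lemma 2.** *Two dilations $T_1,T_2$ of $M$ have an amalgam if and only if there are mappings $\xi:G(T_1)\to E_2^*$ and $\eta:G(T_2)\to E_1^*$ such that*
$$[\hat a,\hat b]\ge\langle\eta(b),e_a\rangle+\langle\xi(a),e_b\rangle,\quad\forall a\in G(T_1),\ \forall b\in G(T_2). \tag{3}$$

**Proof.** In the variables $(z,e_1,e_1^*,e_2,e_2^*)$ consider the points
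$$(z_a,e_a,e_a^*,0,\xi(a)),\quad a\in G(T_1),\qquad (z_b,0,\eta(b),e_b,e_b^*),\quad b\in G(T_2).$$
Each family is monotone. By (1), their union is monotone exactly when (3) holds. The graph of an amalgam contains two such families, which proves necessity. Conversely, let $T$ be a maximal monotone extension of their union. Then $B_i^*TB_i$ is a monotone extension of $T_i$, so it equals $T_i$. $\square$

A finite family of pairs $(a_\nu,b_\nu)\in G(T_1)\times G(T_2)$ with weights $\pi_\nu\ge0$ is called *balanced* if
$$\sum_{\nu:\,b_\nu=b}\pi_\nu e_{a_\nu}=0\quad\forall b,\qquad \sum_{\nu:\,a_\nu=a}\pi_\nu e_{b_\nu}=0\quad\forall a.$$
If an amalgam exists, then summing (3) shows that every balanced family satisfies
$$\sum_\nu\pi_\nu[\hat a_\nu,\hat b_\nu]\ge0. \tag{4}$$

**Lemma 3.** *Assume $(C)$ and statement (c) of Theorem 1. For every regular dilation $T$ there is a linear continuous mapping $\Gamma:E_T\to V$ such that $\hat a-\Gamma e_a\in K$ for all $a\in G(T)$.*

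**Proof.** For $e\in E_T$ let
$$H(e)=\{v\in V:t(v)\ge0,\ [v,\hat z]\ge\langle w^*,e\rangle\ \ \forall(z,0,w^*)\in G(T)\}.$$
The graph of $H$ is a closed convex cone, and $H(0)=K$. In particular,
$$H(e)+H(-e)\subseteq K. \tag{5}$$
By (2), all values of $H$ are nonempty and $\hat a\in H(e_a)$ for $a\in G(T)$. Take $\gamma$ from Proposition 1(c).

Let $p_0$ and $p'$ be the projections onto $V_0$ and $L'$ in Lemma 1. By (5), $p'$ takes a single value $\Gamma'e$ on $H(e)$. The mapping $\Gamma'$ is additive and positively homogeneous, hence linear, and $\|\Gamma'\|\le\gamma\|p'\|$.

Again by (5), the set $p_0(H(e))$ is bounded below in $V_0$. By Lemma 1(d) it has an infimum $\rho(e)$. The mapping $\rho$ is sublinear, so it has a linear minorant $\Gamma_0:E_T\to V_0$. For $v\in H(e)$ and $v'\in H(-e)$ we have
$$-p_0v'\preceq\Gamma_0e\preceq p_0v.$$
We can choose $v,v'$ of norm at most $\gamma\|e\|$, so $\Gamma_0$ is continuous by Lemma 1(c). With $\Gamma=\Gamma_0+\Gamma'$ we get $H(e)-\Gamma e\subseteq L+K_0=K$. $\square$

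We now construct the dilations used as tests. Put $s_1=s_2=1$ and $s_3=s_4=-1$. A *frame* is a quadruple $v=(v_1,v_2,v_3,v_4)\in V^4$ such that
$$v_i+v_j\in K\quad\text{for }i\in\{1,2\},\ j\in\{3,4\}.$$
For these indices we write $Q_{ij}=Q(v_i+v_j)\ge0$. The frame is *admissible* if there are numbers $\mu_1,\dots,\mu_4\ge0$ with
$$\mu_1+\mu_2\ge Q(v_1-v_2),\qquad\mu_3+\mu_4\ge Q(v_3-v_4),\qquad\mu_i+\mu_j\le Q_{ij}\quad(i\le2<j). \tag{6}$$
For example, the constant frame $(k,k,k,k)$ with $k\in K$ is admissible, with all $\mu_i=0$. Let $d_0,\dots,d_4$ be the canonical basis of $\mathbb R^5$.

**Lemma 4.** *Let $v_i=(z_i,r_i,t_i)$ form an admissible frame, with all $t_i>0$. Then $M$ has a regular dilation on $X\times\mathbb R^5$ whose graph contains eight points $a_i^\pm$ with*
$$\hat a_i^\pm=v_i/t_i,\qquad e_{a_i^\pm}=(s_id_0\pm d_i)/t_i.$$

**Proof.** Define
$$a_i^\pm=\frac1{t_i}\Big(z_i,\ s_id_0\pm d_i,\ s_i\big(Q(v_i)-\mu_i\big)d_0\pm\mu_id_i\Big).$$
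Then $c(a_i^\pm)=(c(z_i)+Q(v_i))/t_i^2=r_i/t_i$, so $\hat a_i^\pm=v_i/t_i$. We have $c(a_i^+-a_i^-)=4\mu_i/t_i^2\ge0$. For $i\ne j$ and any choice of signs, (1) gives
$$t_it_j\,c(a_i^\pm-a_j^\pm)=[v_i,v_j]-s_is_j\big(Q(v_i)+Q(v_j)-\mu_i-\mu_j\big).$$
The right-hand side is $\mu_i+\mu_j-Q(v_i-v_j)$ if $s_i=s_j$, and $Q(v_i+v_j)-\mu_i-\mu_j$ otherwise. It is nonnegative by (6).

For $z\in G(M)$ put $\theta(z)=\min\{[v_1,\hat z],[v_2,\hat z]\}$ and $b_z=(z,0,\theta(z)d_0)$. The points $b_z$ form a monotone set, and
$$t_i\,c(a_i^\pm-b_z)=[v_i,\hat z]-s_i\theta(z)\ge0.$$
For $i=1,2$ this follows from the definition of $\theta$. For $i=3,4$ it holds because $v_1+v_i$ and $v_2+v_i$ belong to $K$.

Let $T$ be a maximal monotone extension of the set of all points $a_i^\pm$ and $b_z$. Then $A^*TA$ is a monotone extension of $M$, so it equals $M$. The vectors $s_id_0\pm d_i$ span $\mathbb R^5$ and have sum zero. Hence $E_T=\mathbb R^5$. $\square$

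Consider the symmetric bilinear form on $V^4$
$$\mathcal B(v,v')=[v_1,v_1'+v_3']+[v_2,v_2'+v_4']+[v_3,v_1'+v_4']+[v_4,v_2'+v_3'].$$
It is the sum of $[v_i,v_j']$ over a set $I$ of eight pairs $(i,j)$. In $I$, every index is paired with one index from $\{1,2\}$ and one from $\{3,4\}$. For a frame $v$, expansion gives
$$\tfrac12\mathcal B(v,v)=Q_{13}+Q_{24}-Q(v_3-v_4). \tag{7}$$

**Lemma 5.** *If statement (b) of Theorem 1 holds, then $K=K^+$ and $\mathcal B(v,v')\ge0$ for all frames $v,v'$.*

**Proof.** Fix $z_0\in G(M)$.

*Step 1. $\mathcal B(v,v')\ge0$ for admissible frames.* Adding $\varepsilon\hat z_0$, $\varepsilon>0$, to every entry of a frame does not decrease any $Q_{ij}$, so it preserves admissibility. By continuity of $\mathcal B$, we may assume that $t(v_i+v_j)>0$ for $i\le2<j$. Replacing $v_i$ by $v_i+\lambda s_i\hat z_0$ changes neither (6) nor $\mathcal B$. For a suitable real $\lambda$ it makes all $t_i=t(v_i)$ positive. We treat $v'$ in the same way.

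Lemma 4 now gives two regular dilations, with points $a_i^\pm$ and $b_j^\pm$. They have an amalgam. The pairs $(a_i^\pm,b_j^\pm)$, with $(i,j)\in I$, all choices of signs and weights $t_it_j'$, form a balanced family. By (4), $4\mathcal B(v,v')\ge0$.

*Step 2. $K=K^+$.* Applying Step 1 to constant frames gives $[k,k']\ge0$ for all $k,k'\in K$, as required.

It follows that every frame satisfies
$$Q(v_1-v_2)+Q(v_3-v_4)\le\min\{Q_{13}+Q_{24},\ Q_{14}+Q_{23}\}, \tag{8}$$
$$Q(v_1-v_2)\le Q_{1j}+Q_{2j},\qquad Q(v_3-v_4)\le Q_{i3}+Q_{i4}\qquad(i\le2<j). \tag{9}$$
Indeed, the differences between the two sides are $[v_1+v_4,v_2+v_3]$ and $[v_1+v_3,v_2+v_4]$ in (8), and $[v_1+v_j,v_2+v_j]$ and $[v_i+v_3,v_i+v_4]$ in (9).

*Step 3. $\mathcal B(v,v)\ge0$ for every frame.* First, a frame with $\mathcal B(v,v)=0$ is admissible. For such a frame, (7) and (8) give $Q(v_1-v_2)\le0$, while (7) and (9) give $Q_{24}\le Q_{14}$ and $Q_{13}\le Q_{23}$. So $\mu=(0,0,Q_{13},Q_{24})$ solves (6).

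Suppose now that $\mathcal B(v,v)<0$. The element $k=\hat z_0+\omega\in K$ satisfies $[k,k]=2$. For $\lambda_1,\lambda_2>0$ consider the frames
$$v'=v+(\lambda_1k,0,0,0),\qquad v''=v+(0,\lambda_2k,0,0).$$
The values $\mathcal B(v',v')$ and $\mathcal B(v'',v'')$ are quadratic polynomials in $\lambda_1$ and $\lambda_2$, respectively. Both have leading coefficient $2$ and are negative at zero. Choose $\lambda_1,\lambda_2$ to be their positive roots. Then $v'$ and $v''$ are admissible, but
$$2\mathcal B(v',v'')=-\mathcal B(v'-v'',v'-v'')=-2(\lambda_1^2+\lambda_2^2)<0.$$
This contradicts Step 1.

*Step 4. Every frame is admissible.* Put $\alpha=\max\{Q(v_1-v_2),0\}$ and $\beta=\max\{Q(v_3-v_4),0\}$. The permutations $(12)$, $(34)$ and $(13)(24)$ of the entries preserve frames. Hence, by Step 3 and (7), each of $\alpha,\beta$ is at most the right-hand side of (8). Together with (8) and (9), this gives
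$$\alpha+\beta\le\min\{Q_{13}+Q_{24},\ Q_{14}+Q_{23}\},\qquad\alpha\le Q_{1j}+Q_{2j},\qquad\beta\le Q_{i3}+Q_{i4}. \tag{10}$$
The choice $\mu=(x,\alpha-x,y,\beta-y)$ solves (6) if $(x,y)$ belongs to both rectangles
$$R_1=[0,\alpha]\times[0,\beta],$$
$$R_2=\{(x,y):\alpha+\beta-Q_{24}\le x+y\le Q_{13},\ \ \alpha-Q_{23}\le x-y\le Q_{14}-\beta\}.$$
By (10), $R_2$ is nonempty. The support function of $R_1-R_2$ is linear on each of the eight sectors bounded by the axes and the diagonals. So the rectangles meet if, for each of the functions $x+y$, $x-y$, $x$ and $y$, their images meet.

For $x+y$ and $x-y$ this follows from $Q_{ij}\ge0$. The images of $R_2$ under $x$ and $y$ are the intervals
$$\Big[\alpha-\tfrac{Q_{23}+Q_{24}-\beta}2,\ \tfrac{Q_{13}+Q_{14}-\beta}2\Big],\qquad\Big[\beta-\tfrac{Q_{14}+Q_{24}-\alpha}2,\ \tfrac{Q_{13}+Q_{23}-\alpha}2\Big].$$
By (10) they meet $[0,\alpha]$ and $[0,\beta]$, respectively. Thus every frame is admissible, and Step 1 completes the proof. $\square$

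**Proof of Theorem 1.** The implication (a) $\Rightarrow$ (b) is immediate.

"(b) $\Rightarrow$ (c)" By Lemma 5, $K=K^+$, so $M$ has a unique representative function and Lemma 1 applies. Consider the convex cone
$$\mathcal C=\{v\in V_0^4:\ \exists u\in V_0\text{ with }v_i-s_iu\in K_0,\ i=1,\dots,4\}.$$
The interpolation property of $K_0$ says exactly that every frame in $V_0^4$ belongs to $\mathcal C$.

The cone $\mathcal C$ is closed. Indeed, if $v^n\in\mathcal C$ and $v^n\to v$, the corresponding elements $u^n$ satisfy $-v_3^n\preceq u^n\preceq v_1^n$. They are bounded by Lemma 1(c), and a weak cluster point shows that $v\in\mathcal C$.

Suppose that a frame $v\in V_0^4$ lies outside $\mathcal C$. By separation and Lemma 1(b), there are $h_1,\dots,h_4\in K_0$ with
$$h_1+h_2=h_3+h_4,\qquad\sum_{i=1}^4[v_i,h_i]<0.$$
Put $v'=(0,h_4-h_1,h_1,h_3)$. The sums $v_1'+v_3'$, $v_2'+v_4'$, $v_1'+v_4'$, $v_2'+v_3'$ are $h_1,h_2,h_3,h_4$. Hence $v'$ is a frame and $\mathcal B(v,v')<0$, contrary to Lemma 5. So $K_0$ has the interpolation property, and therefore $K$ has it.

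"(c) $\Rightarrow$ (a)" Let $T_1,T_2$ be regular dilations, with mappings $\Gamma_1,\Gamma_2$ from Lemma 3. Since $K=K^+$, for $a\in G(T_1)$ and $b\in G(T_2)$ we have
$$0\le[\hat a-\Gamma_1e_a,\ \hat b-\Gamma_2e_b]=[\hat a,\hat b]-[\Gamma_1e_a,\ \hat b-\Gamma_2e_b]-[\hat a,\Gamma_2e_b].$$
Let $\eta(b)\in E_1^*$ and $\xi(a)\in E_2^*$ be Hahn–Banach extensions of $e\mapsto[\Gamma_1e,\hat b-\Gamma_2e_b]$ and $e\mapsto[\hat a,\Gamma_2e]$, respectively. Then (3) holds, and Lemma 2 gives an amalgam. $\square$

**Remark 2.** Lemma 5 does not use $(C)$. Thus every amalgamation base on a reflexive Banach space has a unique representative function.

## 4 Particular cases

### 4.1 The finite-dimensional case

Let $X=\mathbb R^n$. An *affine isometry of the duality product* is an affine bijection $\Phi:Z\to Z$ with $c(\Phi z-\Phi z')=c(z-z')$ for all $z,z'$. It preserves maximal monotonicity. Examples are translations, linear changes of variables in $X$ with the dual change in $X^*$, the addition of a skew matrix, and the exchange of a coordinate $x_i$ with $x_i^*$. For integers $0\le l\le m\le n$ put
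$$P_{l,m}=\{y\in\mathbb R^n:y_1,\dots,y_m\ge0,\ y_1+\dots+y_l\le1\}.$$

**Theorem 2.** *A maximal monotone operator $M$ on $\mathbb R^n$ is an amalgamation base if and only if an affine isometry of the duality product maps $G(M)$ onto $G(N_{P_{l,m}})$ for some $0\le l\le m\le n$.*

**Proof.** "$\Leftarrow$" Write the isometry as $\Phi z=\Phi_0z+z_0$, with $\Phi_0$ linear. The linear bijection
$$(z,r,t)\mapsto\big(\Phi_0z+tz_0,\ r+z_0\cdot\Phi_0z+t\,c(z_0),\ t\big)$$
preserves $Q$ and $t$, and sends $\hat z$ to $\widehat{\Phi z}$. So statement (c) of Theorem 1 is invariant under $\Phi$, and we may assume that $M=N_{P_{l,m}}$. This operator has a unique representative function. For $v=(y,y^*,r,t)$ introduce the linear coordinates
$$p_0=t-\sum_{i=1}^ly_i,\quad p_i=y_i\ \ (i\ge1),\qquad q_0=r,\quad q_i=r-y_i^*\ \ (1\le i\le l),\quad q_i=-y_i^*\ \ (i>l).$$
The formula for the Fitzpatrick function of a normal cone gives
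$$K=\{v:\ p_i,q_i\ge0\text{ for }0\le i\le m,\ \ q_i=0\text{ for }i>m\}. \tag{11}$$
This cone has the interpolation property.

"$\Rightarrow$" By Theorem 1, Lemma 1 and Proposition 1(b), the cone $K_0$ is generated by a basis of $V_0$. By Lemma 1(b), the dual basis generates the same cone. Hence each basis vector has a positive product with exactly one basis vector and is orthogonal to all the others. This decomposes $V_0$ orthogonally into positive lines and hyperbolic planes.

The space $V_0^\perp$ is nondegenerate, has dimension $2\dim L$ and contains $L$, on which the form vanishes. It is therefore a sum of hyperbolic planes. Since $V$ has signature $(n+1,n+1)$, no positive lines occur in $V_0$.

We obtain a basis $u_0,u_0',\dots,u_n,u_n'$ of $V$ with $[u_i,u_i']=1$ and all other products zero. Here the vectors $u_i,u_i'$ with $i\le m$ generate $K_0$, and the vectors $u_i$ with $i>m$ span $L$. In the coordinates $v=\sum_i(p_iu_i+q_iu_i')$ we have $Q(v)=\sum_ip_iq_i$, and (11) holds.

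The vector $\omega\in K_0$ is nonzero and $Q(\omega)=0$. After exchanging, rescaling and renumbering basis vectors, we may assume that $\omega=u_0'+\dots+u_l'$ with $0\le l\le m$. Then $t=p_0+\dots+p_l$. Using the coordinates of $(z,r,1)$, define $\Phi z=(y,y^*)$ by
$$y_i=p_i\ \ (1\le i\le n),\qquad y_i^*=q_0-q_i\ \ (1\le i\le l),\qquad y_i^*=-q_i\ \ (i>l).$$
These expressions do not depend on $r$, and $\Phi$ is affine. When $t=0$ we have $-c(z)=\sum_ip_iq_i=-\langle y^*,y\rangle$. So the linear part of $\Phi$ preserves the nondegenerate form $c$, and $\Phi$ is an affine isometry.

If $z\in G(M)$, then $\hat z\in K$ and $Q(\hat z)=0$, so its coordinates satisfy $p_iq_i=0$ for all $i$. Thus $y\in P_{l,m}$, and $q_0,\dots,q_m$ are Lagrange multipliers showing that $y^*\in N_{P_{l,m}}(y)$. Hence $\Phi(G(M))\subseteq G(N_{P_{l,m}})$, and maximality gives equality. $\square$

**Corollary 1.** *Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. Then $N_C$, or equivalently its inverse $\partial\sigma_C$, is an amalgamation base if and only if $C$ is affinely isomorphic to a product of a simplex, an orthant and a linear space. Each factor may be a point.*

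**Proof.** Theorem 2 shows that inversion preserves amalgamation bases. For $M=N_C$, the cone $K$ is the product of $\operatorname{epi}(\sigma_C)$ and the closed cone $\widehat C$ generated by $C\times\{1\}$. If $M$ is an amalgamation base, then $K$, modulo its lineality space, is generated by linearly independent vectors. The same then holds for the factor $\widehat C$, so its section $C$ has the stated form.

Conversely, an affine change of variables brings such a set to the form $P_{l,m}\times\{0\}\subseteq\mathbb R^d\times\mathbb R^{n-d}$. Exchange $x_i$ with $x_i^*$ for $i>d$ and apply Theorem 2. $\square$

In particular, the subdifferential of $x\mapsto\max_ix_i$ is an amalgamation base. The subdifferential of a norm on $\mathbb R^n$ is one only for $n=1$.

**Corollary 2.** *A continuous monotone mapping $M:\mathbb R^n\to\mathbb R^n$ is an amalgamation base if and only if it is affine with skew linear part.*

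**Proof.** For such an affine mapping, the isometry $(x,x^*)\mapsto(x,x^*-Mx)$ sends $G(M)$ onto $G(N_{\mathbb R^n})$.

Conversely, by Theorem 2 the graph of an amalgamation base is a finite union of sets on each of which $c(z-z')=0$. So the continuous function $\lambda\mapsto\langle M(x+\lambda(y-x)),y-x\rangle$ takes finitely many values and is constant. Hence $\langle Mx-My,x-y\rangle=0$ for all $x,y$. For $M_0=M-M(0)$ this yields $\langle M_0x,y\rangle=-\langle M_0y,x\rangle$, so $M_0$ is linear and skew. $\square$

### 4.2 Banach lattices and the closedness condition

For a dilation $T$ with representative function $f$, the closedness condition of [7, Section 4.1] reads

$(CQ_A)$ $\quad U_f:=\{(z,e,r):f^{*\top}(z,e,e^*)\le r\text{ for some }e^*\}$ and its closure have the same section at $e=0$.

It was introduced as a sufficient condition for the maximality of $A^*TA$. For complementarity relations it turns out to be necessary and sufficient for amalgamation with all regular dilations.

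**Theorem 3.** *Let $C$ be the positive cone of a reflexive Banach lattice $X$. Then $N_C$ is an amalgamation base. Moreover, an arbitrary dilation $T_1$ of $N_C$ has an amalgam with every regular dilation of $N_C$ if and only if it satisfies $(CQ_A)$ for some representative function.*

**Proof.** For $M=N_C$ we have $K=C\times(-X_+^*)\times\mathbb R_+\times\mathbb R_+$, where $X_+^*$ is the positive cone of the dual lattice. So $(C)$ and statement (c) of Theorem 1 hold.

Let $f$ be a representative function of $T_1$. By (2), the section of $\operatorname{cl}(U_f)$ at $e=0$ is contained in $\operatorname{epi}(\varphi_M)$. It is closed and convex, and contains all $(z,r)$ with $z\in G(M)$ and $r\ge c(z)$. Since $\psi_M=\varphi_M$, it equals $\operatorname{epi}(\varphi_M)$.

Thus $(CQ_A)$ says that for each $(z,r)\in\operatorname{epi}(\varphi_M)$ there is $e^*$ with $f^{*\top}(z,0,e^*)\le r$. We have $f^{*\top}\ge\varphi_{T_1}$, with equality for $f=\psi_{T_1}$. Hence $(CQ_A)$ holds for some $f$ if and only if
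$$\forall v\in K\text{ with }t(v)=1\ \ \exists\eta_v\in E_1^*:\quad[\hat a,v]\ge\langle\eta_v,e_a\rangle\quad\forall a\in G(T_1). \tag{12}$$

Assume (12), and let $T_2$ be a regular dilation with $\Gamma$ from Lemma 3. Since $K$ is a product, we may replace the last component of $\Gamma$ by zero. For $b\in G(T_2)$, the element $v=\hat b-\Gamma e_b$ then belongs to $K$ and has $t(v)=1$. Put $\eta(b)=\eta_v$, and let $\xi(a)$ extend $e\mapsto[\hat a,\Gamma e]$. These mappings satisfy (3).

Conversely, suppose that $T_1$ has an amalgam with every regular dilation, and let $v\in K$ with $t(v)=1$. Applied to the constant frame $(v,v,v,v)$, Lemma 4 gives a regular dilation with eight points $b$ such that $\hat b=v$ and $\sum_be_b=0$. Averaging (3) over these points yields (12). $\square$

### 4.3 Some examples

The first two examples exhibit the two obstructions, with only one additional variable on each side. The third shows that complementedness cannot be omitted from $(C)$.

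**Example 1.** Consider on $\mathbb R^2$ the mappings
$$T_1(x,e)=\big(x-e^2,\ e^3/3\big),\qquad T_2(x,e)=\big(x+e^2,\ e^3/3\big).$$
The quadratic forms of their Jacobians are $(h,k)\mapsto(h\mp ek)^2$. So both are regular dilations of the identity on $\mathbb R$. Let $a^\pm\in G(T_1)$ lie over $(1,\pm1)$, and let $b^\pm\in G(T_2)$ lie over $(0,\pm1)$. The four pairs $(a^\pm,b^\pm)$ with equal weights are balanced, and each satisfies
$$[\hat a^\pm,\hat b^\pm]=\tfrac13+\tfrac13-1<0.$$
By (4), there is no amalgam.

**Example 2.** Let $M=N_C$ with $C=[-1,1]^2$. It has a unique representative function. The normal cone operator $T_1$ of the tetrahedron
$$\{(x_1,x_2,e):|x_1|\le1+e,\ |x_2|\le1-e\}$$
is a regular dilation of $M$. For the second dilation consider the points
$$\big((x,x^*),\,0,\,-x_1x_2\big),\quad(x,x^*)\in G(M),\qquad b_\varepsilon=\big((0,\varepsilon),\,\varepsilon_1\varepsilon_2,\,\varepsilon_1\varepsilon_2\big),\quad\varepsilon\in\{-1,1\}^2.$$
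Each family is monotone. For a point of each family, the value of $c$ on their difference is
$$\langle x^*,x\rangle+(1-\varepsilon_1x_1)(1-\varepsilon_2x_2)\ge0.$$
Any maximal monotone extension $T_2$ of the union is a regular dilation of $M$.

Pair $b_\varepsilon$ with the vertices $(2\varepsilon_1,0,1)$ and $(0,2\varepsilon_2,-1)$ of the tetrahedron, each taken with the zero normal vector. These eight pairs with equal weights are balanced, and each has $[\hat a,\hat b_\varepsilon]=1-2<0$. So there is no amalgam.

**Example 3.** Let $X_0$ be a closed uncomplemented subspace of a reflexive space $X$, and let $M=N_{X_0}$. Then $\operatorname{dom}(\varphi_M)=X_0\times X_0^\perp$ is a closed subspace and $K=X_0\times X_0^\perp\times\mathbb R_+^2$. Statement (c) of Theorem 1 holds.

Let $q:X\to E_1=X/X_0$ be the quotient mapping, and let $T_1$ be the normal cone operator of its graph. With $E_2=X_0^*$, define
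$$G(T_2)=\big\{\big((x,x^*),\,x^*|_{X_0},\,-x\big):x\in X_0,\ x^*\in X^*\big\}.$$
This subspace is its own orthogonal complement for the product $a\cdot b$, so $T_2$ is maximal monotone. Both operators are regular dilations of $M$.

Suppose they have an amalgam. For $a=((x,0),qx,0)$ and $b=((0,x^*),x^*|_{X_0},0)$, inequality (3) becomes
$$-\langle x^*,x\rangle\ge\langle\eta(x^*),qx\rangle+\langle x^*,\xi(x)\rangle,$$
with $\xi(x)\in X_0$. Summing over $\pm x$ and $\pm x^*$ gives zero on both sides, so equality always holds. Hence $-\xi$ is linear, continuous by the closed graph theorem, and equal to the identity on $X_0$. It is a projection onto $X_0$, a contradiction.

### 4.4 The subdifferential case

When both dilations are subdifferentials, the usual pushout construction for convex functions provides an amalgam, even if $M$ is not an amalgamation base. It needs only the closedness condition of [7, Section 4.4], which regular dilations satisfy by [7, Remark 3].

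**Proposition 3.** *Let $F_i:X\times E_i\to\overline{\mathbb R}$, $i=1,2$, be proper, convex and lower semicontinuous functions such that $\partial F_1$ and $\partial F_2$ are dilations of $M$. Assume that the projection of each $\operatorname{epi}(F_i^*)$ onto $X^*\times\mathbb R$ is closed. Then $\partial F_1$ and $\partial F_2$ have an amalgam which is a subdifferential.*

**Proof.** The subdifferential of $F_i(\cdot,0)$ contains $M$, so it equals $M$. By [19], these two functions differ by a constant, and we may assume that both equal $f$. The closedness assumption gives $f^*(x^*)=\min_{e^*}F_i^*(x^*,e^*)$ for $i=1,2$ ([7, Proposition 1]). Define the proper, convex and lower semicontinuous function
$$g(x^*,e_1^*,e_2^*)=\max\{F_1^*(x^*,e_1^*),\ F_2^*(x^*,e_2^*)\}.$$
Given $(x^*,e_1^*)\in\partial F_1(x,e_1)$, choose $e_2^*$ with $F_2^*(x^*,e_2^*)=f^*(x^*)\le F_1^*(x^*,e_1^*)$. The first term of the maximum is then active, so $(x,e_1,0)\in\partial g(x^*,e_1^*,e_2^*)$. Thus $B_1^*(\partial g^*)B_1$ extends $\partial F_1$, and equals it by maximality. The same argument applies to $F_2$. $\square$

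## 5 Some open questions

Theorem 1 uses five additional variables to detect the failure of amalgamation, while Examples 1 and 2 use only one. We do not know the smallest number that can replace five.

Hypothesis $(C)$ cannot be dropped, as Example 3 shows. Without it, uniqueness of the representative function and the inequality in Lemma 5 are still necessary, but a characterization remains open.

Finally, Theorem 3 describes the dilations of a complementarity relation that have an amalgam with every regular dilation. It would be interesting to describe these dilations for an arbitrary maximal monotone operator.
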